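# EXPLORING WITHOUT GETTING WORSE TAKES A CLOCK AS LONG AS THE HORIZON

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy improvement methods promise that performance will not fall by much. Exploration methods promise to find a good policy quickly. We determine the cost of keeping both promises without a restart distribution. Suppose that actions may depend on the state and on the time modulo $p$, and that no value may ever fall by more than $\tau$. For horizon $H$ and periods up to a constant fraction of $H$, the worst-case number of episodes is exponential in $H/(1+\tau p)$, up to a logarithmic factor in the exponent. In particular, every learner that deploys stationary policies is exponentially slow, while for fixed tolerance and accuracy a period of $H$ permits polynomial sample complexity. The lower bound applies even if only one performance measure is protected. The algorithm protects the value of every state.

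## 1. Introduction

Much of the appeal of policy iteration, and of descendants such as trust region methods [4], is that an update cannot do much harm. Algorithms such as $E^3$ and R-max [5, 6] offer something else. They solve any finite Markov decision process (MDP) with polynomially many samples, but may deploy very poor policies on the way.

The standard illustration of the tension is a chain in which two actions lead away from a goal and one leads toward it. Whitehead [3] showed that undirected exploration takes exponential time on such problems. The draft [1], whose method appeared as conservative policy iteration [2], uses this chain to argue that gradient methods have the same defect. It asks for a performance measure that reliably improves, together with a good policy after a reasonable amount of work. Its solution is the measure $\omega$, the average value under a well-spread distribution $\mu_e$, and it assumes that the process can be restarted from $\mu_e$.

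Can *any* learner protect $\omega$ and explore quickly without these restarts? The flat gradients of [7] and the lower bound of [8] concern particular methods, so they do not decide the matter. Conservative exploration achieves polynomial bounds while protecting the reward from the actual starting state, either cumulatively [9] or in each episode [10]. This leaves rarely visited states unprotected. A stricter per-episode constraint is met in [11], assuming that every policy reaches every state quickly and that no single action is costly.

We show that the answer depends on how much the policy knows about the time. Call a learner $\tau$-monotone if no state's value ever falls more than $\tau$ below an earlier level. Let $N(H,p,\tau)$ be the number of episodes that the best such learner needs to reach a $1/18$-optimal policy, using policies of period $p$. We require success with probability $3/4$, from every initial policy, on every MDP with horizon $H$, at most $H$ states and at most three actions.

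**Theorem 1.1.** *There are absolute constants $c_0,C>0$ such that, for $0<\tau\le1/2$ and $1\le p\le c_0H$,*

$$c_0\,\frac{H}{1+\tau p}\;\le\;\ln N(H,p,\tau)\;\le\;C\,\frac{H}{1+\tau p}\,\ln\frac H\tau .$$

The case $p=1$ extends Whitehead's conclusion to every monotone learner that uses stationary policies, however it chooses them. For fixed $\tau$, polynomial sample complexity requires $p=\Omega(H/\ln H)$. Theorem 5.1 shows that $p\ge H$ suffices, with no coverage or ergodicity assumption. Scherrer and Lesner [12] showed that periodic policies can reduce the error of approximate dynamic programming by a factor of order $H$. Here the gain is exponential.

The difficulty is that a harmless excursion must usually be abandoned, and a policy without memory does not know that it has given up. An agent on its way back meets the states in which the outbound agent is told to go on. A clock can tell the two apart, but only until it wraps around.

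The paper is organized as follows:

- Section 2 defines the model and the guarantees.
- Section 3 proves the lower bounds.
- Section 4 constructs a harmless periodic exploration policy for known dynamics.
- Section 5 turns this construction into a learning algorithm.

## 2. Preliminaries

An MDP has finite state and action sets $S$ and $A$, a starting distribution $\mu$, rewards $\mathcal R:S\times A\to[0,1]$, transitions $P$, and a discount $\gamma\in(0,1)$. Its horizon is $H=1/(1-\gamma)$. An episode starts from $\mu$ at time $0$. After each step the learner sees the reward and the next state, and the episode then ends with probability $1/H$.

A *point* is a pair $(s,t)$ of a state and a time. A policy $\pi(a|s,t)$ is *$p$-periodic* if it depends on $t$ only modulo $p$. It is *stationary* if $p=1$. The value $J_\pi(s,t)\in[0,1]$ is $1/H$ times the expected reward in the remainder of the episode. Given a second distribution $\mu_e$, put

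$$\eta(\pi)=E_{s\sim\mu}J_\pi(s,0),\qquad \omega(\pi)=E_{s\sim\mu_e}J_\pi(s,0).$$

The optimal value function is $J^*$. A policy is *$\varepsilon$-optimal* if $\eta(\pi)\ge E_\mu J^*-\varepsilon$.

For a stationary policy $\sigma$, let $Q_\sigma=\mathcal R/H+\gamma PJ_\sigma$ and $A_\sigma=Q_\sigma-J_\sigma$. The performance difference lemma [1, 2] states that

$$J_\pi(s,t)-J_\sigma(s)=E_\pi\sum_{u\ge t}A_\sigma(s_u,a_u),\tag{2.1}$$

where the sum runs to the end of the episode.

A learner is given $S$, $A$, $\gamma$ and a stationary policy $\pi_0$. Before episode $k$ it chooses a $p$-periodic policy $\pi_k$, using all its data and any randomness it likes. It follows $\pi_k$ throughout that episode and has no other access to the MDP. Its policies are *$\tau$-monotone* if

$$J_{\pi_k}(s,t)\ge J_{\pi_j}(s,t')-\tau\qquad\text{for all }0\le j\le k\text{ and all }s,t,t'.$$

The lower bounds need much less. A policy is *guarded* if $\omega(\pi)\ge\omega(\pi_0)-\tau$. Monotone policies are guarded for every choice of $\mu_e$.

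## 3. The Problem with Short Clocks

Each example below is a pair $M^-,M^+$ of MDPs that differ only at an absorbing goal, which pays $0$ in $M^-$ and $1$ in $M^+$. The learner may be told everything except this reward. It *succeeds in $N$ episodes* if each of the following has probability at least $3/4$:

- in $M^-$, all its policies are guarded;
- in $M^+$, the policy $\pi_N$ is $\varepsilon$-optimal.

**Lemma 3.1.** *Let $q\le1/4$. Suppose that every $p$-periodic policy that is guarded in $M^-$ reaches the goal from $\mu$ with probability at most $q$, and is not $\varepsilon$-optimal in $M^+$. Then success requires $N\ge q^{-1/2}$.*

*Proof.* Consider the event that $\pi_1,\dots,\pi_N$ are guarded in $M^-$ and the goal is not visited before episode $N$. It has probability at least $3/4-Nq$ in $M^-$, and the same probability in $M^+$. On this event $\pi_N$ is not $\varepsilon$-optimal in $M^+$. Hence $N\ge1/(2q)\ge q^{-1/2}$. □

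We also use a standard coupling. Take two $\pm1$ walks that follow the same policy and are an even distance apart at some common time. Let them move independently until they meet, and together afterwards. Then they never cross.

### 3.1. What Goes Wrong on the Chain?

Fix $\tau<1$, and put $\kappa=(1-\tau)/9$, $n=\lfloor\kappa H/3\rfloor$ and $h=\lceil\kappa n\rceil$. The states are $0,\dots,n$, with start $0$ and goal $n$. Every action at $0$ leads to $1$. At interior states two actions move left and one moves right.

The states $0,\dots,h$ form the *home* and pay $1-2\kappa$. The other non-goal states pay nothing. The policy $\pi_0$ is uniform, and $\mu_e$ is uniform on the even states.

**Theorem 3.2.** *For every $\tau<1$ there is $c_1>0$ such that, if $p\le c_1H$, success with $\varepsilon=\kappa$ requires at least $\exp(c_1H/p)$ episodes.*

Values lie in $[0,1]$, so even a promise to lose at most $0.99$ forces exponential time with stationary policies.

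*Proof.* We may assume that $p$ is even, by doubling it, and that $n$ is large, by taking $c_1$ small. We consider only points whose position and time have the same parity. This parity is preserved until the goal is reached.

Ignore termination for the moment. From any $x\le(1-\kappa)n$, the policy $\pi_0$ reaches $0$ within $3n$ steps and then stays home for $n^2$ steps, with probability $1-o(1)$. Since $\gamma^{3n}\ge1-\kappa$, in $M^-$ we have

$$\omega(\pi_0)\ge(1-\kappa)^2(1-2\kappa)-o(1)\ge1-5\kappa.$$

A guarded policy $\pi$ therefore has $\omega(\pi)\ge4\kappa$. The states below $2\kappa n$ have $\mu_e$-mass at most $3\kappa$, so some even $x\ge2\kappa n$ has $J_\pi(x,0)\ge\kappa$. An episode from $(x,0)$ thus reaches home with probability at least $\kappa$.

Let $y_j=h+2pj$ for $0\le j\le k=\lfloor(x-h)/2p\rfloor$. For $j<k$, let $e_j$ be the largest probability, over starting times, that an episode at $y_j+p$ ends before reaching $y_j$.

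A walk from $y_{j+1}$ attains the maximizing phase in fewer than $p$ steps, while still to the right of $y_j+p$. By the coupling, it reaches $y_j$ with probability at most $1-e_j$. Hence $\prod_j(1-e_j)\ge\kappa$, and so $\sum_je_j\le\ln(1/\kappa)$.

Now start from $\mu$, and let $V_j$ be the expected number of steps taken at positions $y_j$ or higher. Each upcrossing from $y_j$ to $y_j+p$ uses at least $p$ steps in $[y_j,y_{j+1})$. After it, the expected number of steps before returning to $y_j$ or terminating is at most $He_j$. With $b_j=He_j/p$, this gives

$$V_{j+1}\le b_j(V_j-V_{j+1}),\qquad\text{hence}\qquad V_{j+1}\le V_j\,e^{-1/(1+b_j)}.$$

If the goal is reached with probability $q$, then $V_k\ge Hq$, whereas $V_0\le H$. By Jensen's inequality,

$$q\le\exp\left(-\frac{k}{1+H\ln(1/\kappa)/(pk)}\right).$$

Since $k$ is at least a $\tau$-dependent constant times $H/p$, so is the magnitude of the exponent.

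Finally, the optimum in $M^+$ is at least $\gamma^n\ge1-\kappa/3$. A policy with $q\le1/4$ earns at most $1-3\kappa/2$ and is not $\kappa$-optimal. Lemma 3.1 applies. □

### 3.2. What Does a Small Tolerance Add?

To obtain the dependence on $\tau$, we make the returning agent arrive at a random phase.

Let $\ell=C_0p$ for a large absolute integer $C_0$, and let $k=\lfloor H/32\ell\rfloor$. There are $2k$ corridors with positions $1,\dots,2\ell$, and two actions, left and right.

- Moving right from position $2\ell$ leads to position $1$ of the next corridor. After the last corridor it leads to the goal.
- Moving left from position $1$ of corridor $j+1$ leads to a uniformly random state of *chute* $j$. This is a line of $\ell$ states, traversed regardless of the action, which empties into position $\ell$ of corridor $j$.
- Moving left out of corridor $1$ leads to an absorbing home.

Right moves in corridors pay $0$, and all other steps outside the goal pay $1/2$. Episodes start at position $1$ of corridor $1$. The policy $\pi_0$ always moves left, and $\mu_e$ is uniform on all states, of which there are at most $6k\ell$.

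**Theorem 3.3.** *There are absolute constants $\tau_0,c_2>0$ such that, for $\tau\le\tau_0$ and $p\le c_2H$, success with $\varepsilon=1/8$ requires at least $\exp(c_2H/(1+\tau p))$ episodes.*

A *descent* is a walk that starts at position $\ell$ of a corridor at a uniform time modulo $\ell$. It runs, without termination, until it leaves that corridor. The argument depends on the fact that cheap descents make climbing unlikely.

**Lemma 3.4.** *Suppose that the number $Y$ of right moves in a descent satisfies $E\min(Y,\ell)\le R$, where $R>0$ and $m=\lceil8R\rceil\le\ell$. Then a walk from position $1$, started at any time, leaves the corridor on the right with probability at most $2^{-\ell/(2m)}$.*

*Proof.* Define the class of $(x,t)$ to be $x+t$ modulo $\ell$. A left move preserves the class and a right move adds $2$. Call a class good if a descent starting in that class has $E\min(Y,\ell)\le4R$. At most $\ell/4$ classes are bad.

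Let $(x,t)$ have a good class, with $x\le\ell$. Compare the walk from $(x,t)$ with a descent started at time $t-(\ell-x)$. At time $t$ the descent is weakly to the right of $x$, at even distance. Under the coupling it has always made at least as many right moves as the other walk, until it leaves the corridor. It cannot leave on the left first, and leaving on the right takes more than $\ell$ right moves. So the walk from $(x,t)$ makes $m$ right moves with probability at most $4R/m\le1/2$.

Now start at position $1$ in class $a$. After $i<\ell$ right moves, the position is at most $\ell$ and the class is $a+2i$. No class occurs more than twice in this list, so at least $\ell/2$ of the indices $i$ are good. Choose at least $\ell/(2m)$ good indices that are pairwise at least $m$ apart. For each, the probability of making $i+m$ right moves, given that $i$ are made, is at most $1/2$. Leaving on the right takes at least $2\ell$ right moves and so passes all these tests. □

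*Proof (of Theorem 3.3).* We may assume $k\ge1$, so $H\le64k\ell$. Let $\pi$ be guarded in $M^-$. There $\pi_0$ is optimal, so every state has nonnegative loss. Hence one of the chutes $k,\dots,2k-1$ has average loss at most $6\tau$. Start an episode uniformly in that chute, and let $Z$ count its steps with zero reward. Then $EZ\le12\tau H$.

The worst-case number of steps that $\pi_0$ needs to reach home starts at no more than $4k\ell$. It rises by one on a right move between non-goal states, and falls on every paid step away from home. So the episode takes at most $4k\ell+2Z$ steps away from home. It ends before reaching home with probability at most $1/8+24\tau\le1/4$.

For corridor $j\le k$, let $R_j=E\min(Y,\ell)$, and let $\beta_j$ be the probability that a descent leaves on the right. We bound these in turn.

The episode visits chute $j$ with probability at least $3/4$. The first $\min(Y,\ell)$ right moves of the ensuing descent occur within $4\ell$ steps. Thus $\frac34\gamma^{4\ell}\sum_jR_j\le12\tau H$. It follows that at least $k/2$ of these corridors have $R_j\le R:=2500\tau\ell$.

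Let $v_j$ be the largest probability, over entry times, that an episode entering chute $j$ goes on to leave corridor $j$ on the left. A descent that ends on the right takes at least $\ell$ steps, and the only way back is through the chute. Hence $v_j\le1-\beta_j+\beta_j\gamma^\ell v_j$. Since $\prod_jv_j\ge3/4$,

$$\prod_{j\le k}\left(1+\frac{\beta_j}{1-\beta_j}(1-\gamma^\ell)\right)\le\frac43 .$$

Using $1-\gamma^\ell\ge\ell/2H$, we get $\sum_j\beta_j/(1-\beta_j)\le64k$. Therefore $\prod_j(1-\beta_j)^{-1}\le e^{64k}$.

Now start from $\mu$ and ignore termination. Let $\rho_j$ be the largest probability of crossing corridor $j$ from position $1$. Each entry from the left produces, in expectation, at most $\rho_j/(1-\beta_j)$ exits on the right before the next exit on the left. By Lemma 3.4, the goal is reached with probability

$$q\le\prod_{j\le k}\frac{\rho_j}{1-\beta_j}\le e^{64k}\,2^{-k\ell/(4m)},\qquad m\le1+20000\,\tau\ell .$$

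Take $C_0$ large and $\tau_0$ small, so that $\ell/m\ge1000$. Then $\ln(1/q)=\Omega(k\ell/m)=\Omega(H/(1+\tau p))$.

In $M^+$ the optimum is at least $\gamma^{4k\ell}\ge7/8$, while a policy with $q\le1/4$ earns at most $5/8$. Lemma 3.1 finishes the proof. □

## 4. Exploring on a Timetable

We first solve a planning problem. At each state the agent either *falls back*, with kernel $P_0$ and no cost, or *advances*, with kernel $P_1$ and cost $c(s)\in[0,1]$. Termination is included in the kernels, so their rows sum to $\gamma$. When a kernel is applied to a function of points, time increases by one. A *schedule* $\alpha(s,t)$ gives the probability of advancing.

The aim is to reach a set $U\subseteq S$. We are given a gain function $G:S\to[0,1]$ certifying that the attempt is worth its cost:

$$G(s)+c(s)\le P_1G(s)\qquad\text{whenever }s\notin U\text{ and }G(s)>0.\tag{4.1}$$

For $\varepsilon,\tau\in(0,1)$ and $p\ge1$, define

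$$L=2H\ln\frac1\varepsilon,\qquad w=\frac{\tau}{6\,(1+(H+L)/p)},\qquad \theta=\frac{\varepsilon w}{4H},$$

$$K=1+\min\Big\{L,\ \frac1w+\frac Lp\Big\},\qquad r=\frac{\theta^3}{2H|S|(L+2)^2}.$$

**Theorem 4.1.** *If $G(s_0)\ge\varepsilon$, there is a $p$-periodic schedule that has expected cost at most $\tau$ from every point, and reaches $U$ from $(s_0,0)$ with probability at least $r^K$. It vanishes on $U$ and wherever $G=0$. Its construction does not use the rows of $P_0$ or $P_1$ indexed by $U$.*

Here is the idea. We cut the trip into at most $K$ legs. Each leg crosses a thin band of values of $G$, costs $O(w)$, and is open only at certain times. An agent that drops out of one leg may be picked up again, but it has then almost always fallen a full period further behind the timetable. This can happen only about $(H+L)/p$ times.

### 4.1. A method for giving up

Even one leg needs care. Advancing until the first exit from a band may be cheap, but a schedule cannot tell a first visit from a later one. The agent can fall back into the band and pay repeatedly. The next lemma controls this with a deadline. Its proof adapts the running-minimum accounting used for Gittins indices and optimal search [13, 14], with a deadline in place of a price.

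Fix a finite set $I$ of points and a starting point. The *free run* advances until the first time $T$ at which it is outside $I$. Put $T=\infty$ if the episode ends first. Let $\bar c$ be its expected cost.

**Lemma 4.2.** *For every $b>0$ there are sets $E_d\subseteq I\cap\{t<d\}$, one for each deadline $d$, with the following properties.*

1. *The schedule that advances exactly on $E_d$ has expected cost at most $b$ from every point.*
2. *The probability that $T<\infty$ and the free run is outside $E_T$ at some time before $T$ is at most $\bar c/b$.*

*Proof.* Set $D_d=0$ at times $t\ge d$. At earlier times set

$$D_d=b\ \text{ outside }I,\qquad D_d=\min\{b,\ c+P_1D_d\}\ \text{ on }I.$$

Let $E_d=\{(s,t):t<d,\ D_d(s,t)<b\}$. By backward induction, the cost of the schedule is at most $D_d$. On $E_d$ this is the recursion, and falling back from any other point costs at most $b$. This proves (1).

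The function $D_d$ is nondecreasing in $d$. Define the *index* of a point $x$ as the least $d$ with $D_d(x)=b$, or $\infty$ if there is none. A time before $T$ is a *record* if its index is finite and smaller than all earlier indices along the free run.

Condition on a record at $x$ with index $d$. Let $\nu$ be the earlier of $T$ and the next record. Since $D_d\le c+P_1D_d$ on $I$,

$$b=D_d(x)\le E[\text{cost from }x\text{ until }\nu]+b\Pr(\nu<d).$$

So this stretch of the run costs at least $b\Pr(\nu\ge d)$ in expectation.

On the event in (2), some index seen before $T$ is at most $T$. The last record then has $\nu=T\ge d$. The stretches following different records are disjoint, so summing over records proves (2). □

### 4.2. Building the legs

If $s_0\in U$, the zero schedule works. Otherwise put $t_0=0$. Given a waypoint $(s_i,t_i)$ with $s_i\notin U$, define a floor and a ceiling for $t\ge t_i$ by

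$$\phi_i(t)=G(s_i)\,\gamma^{-(t-t_i)/2},\qquad \psi_i(t)=\phi_i(t)+w_i,\qquad w_i=\min\{w,\ G(s_i)(\gamma^{-p/2}-1)\}.$$

The target of leg $i$ is

$$B_i=\{(s,t):\ t\ge t_i,\text{ and }s\in U\text{ or }G(s)\ge\psi_i(t)\}.$$

The next waypoint, if any, will lie in $B_i$ and outside $U$. It follows inductively that

$$\phi_j(t)\ge\psi_i(t)\quad(j>i,\ t\ge t_j),\qquad \phi_i(t+p)\ge\psi_i(t),\qquad \phi_i(t)\ge\varepsilon e^{t/2H}.\tag{4.2}$$

In particular, every point on or above a floor has $t\le L$.

Let $y_i(x)$ be the probability of visiting $B_i$ from $x$ by always falling back, with $y_i=1$ on $B_i$. Among points on or above the floor, let $I_i$ consist of those with $y_i<\theta$ and $P_1y_i<\theta$. Call the others *launch points*.

*Reaching a launch point.* Consider the free run in $I_i$ from the waypoint. Let $q$ be the probability that it stops at a launch point. We claim that

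$$\bar c\le wq,\qquad q\ge\theta.\tag{4.3}$$

This is clear if the waypoint is itself a launch point. Otherwise put $f=(G-\phi_i)_+$. On $I_i$, inequality (4.1) gives

$$P_1f\ge P_1G-\sqrt\gamma\,\phi_i\ge f+c+(1-\sqrt\gamma)\phi_i\ge f+c+2\theta.$$

Let $\bar n\ge1$ be the expected number of steps of the run. Each step enters $B_i$ with probability less than $\theta$. When the run stops, $f$ is at most $1$ in $B_i$, at most $w$ at other launch points, and zero elsewhere. Hence $\bar c+2\theta\bar n\le wq+\theta\bar n$, which proves (4.3).

Apply Lemma 4.2 with $b=2w$. Its exceptional event has probability at most $q/2$. So for some deadline $d_i\le L$, with probability at least $\theta/(2(L+2))$, the run stays in $E_{d_i}$ before time $d_i$ and is then at a launch point.

Define $\alpha_i$ to be $1$ on $E_{d_i}$, $\theta$ at those launch points of time $d_i$ that have $y_i<\theta$, and $0$ elsewhere. Let $X_i$ be its support. This schedule has three properties.

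- **(a)** Its expected cost is at most $2w+\theta\le3w$ from every point.
- **(b)** Every $(s,t)\in X_i$ satisfies $t_i\le t\le d_i$, $\ \phi_i(t)\le G(s)<\psi_i(t)$, and $y_i(s,t)<\theta$.
- **(c)** From any point of $X_i$, one step of $\alpha_i$ followed by falling back visits $B_i$ with probability at most $2\theta$.

*Reaching the target.* Call a trajectory from the waypoint *clean* if it stays in $E_{d_i}$ before time $d_i$, is at a launch point at time $d_i$, and reaches $B_i$ without visiting a later point where $y_i<\theta$.

Let $z(x)$ be the probability that falling back from $x$ reaches $B_i$ while staying in $\{y_i\ge\theta\}$. Stopping at the first exit from this set shows that $z\ge y_i-\theta$ everywhere. At a launch point outside $B_i$ there are two cases.

- If $y_i\ge\theta$, then $z=P_0z\ge y_i-\gamma\theta\ge\theta/H$.
- Otherwise $P_1y_i\ge\theta$, so $P_1z\ge\theta/H$, and $\alpha_i$ advances with probability $\theta$.

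Thus a trajectory of $\alpha_i$ is clean with probability at least $\theta^3/(2H(L+2))$.

The first point of $B_i$ on a clean trajectory either has its state in $U$ or is one of at most $|S|(L+1)$ other points. If clean arrival in $U$ has probability at least $r$, leg $i$ is the last. Otherwise some other point has clean arrival probability at least $r$, and we take it as $(s_{i+1},t_{i+1})$. Note that $t_{i+1}\ge d_i$ and $t_{i+1}>t_i$.

*Counting the legs.* Waypoint times are distinct integers in $[0,L]$. From one waypoint to the next, $G$ either increases by at least $w$ or is multiplied by at least $e^{p/2H}$. So there are at most $K$ legs.

*Folding the schedule.* By (b), states used by leg $i$ have $G<\psi_i(d_i)\le G(s_{i+1})$, while states used by later legs have $G\ge G(s_{i+1})$. So different legs use different states. By (b) and (4.2), one leg never uses the same state at times $p$ or more apart. We may therefore define

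$$\alpha(s,t)=\alpha_i(s,t')\qquad\text{if }(s,t')\in X_i\text{ and }t'\equiv t\pmod p,$$

and $\alpha(s,t)=0$ if there is no such pair $(i,t')$. The pair is unique when it exists. The construction has not used any transition out of $U$.

### 4.3. How likely are we to arrive?

We check that $\alpha=\alpha_i$ along the clean trajectories of leg $i$ that end at its chosen destination, up to their arrival. This is immediate on $X_i$. Every other point $(s,t)$ before arrival has $t\ge d_i$ and $y_i(s,t)\ge\theta$, and is outside $B_i$. Suppose that $(s,t')\in X_j$ for some $t'\equiv t$.

If $j\le i$, then $t'\le t$, and $\psi_j(t'+u)\le\psi_i(t+u)$ for all $u\ge0$. Since $P_0$ does not depend on time, $y_i(s,t)\le y_j(s,t')<\theta$. This is a contradiction.

If $j>i$, then $t<t_{i+1}$, and $G(s)\ge G(s_{i+1})\ge\psi_i(t)$. This puts $(s,t)$ in $B_i$, again a contradiction.

So each leg succeeds under $\alpha$ with probability at least $r$, and $U$ is reached with probability at least $r^K$.

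### 4.4. How much do we lose?

Run $\alpha$ from an arbitrary point. Call a step *active* if $\alpha>0$ there. An active step at time $t$ has a leg $i$, a timetable time $t'\in[0,L]$, and a *lag* $t-t'$, which is a multiple of $p$.

Ignoring inactive steps, group successive active steps with the same leg and lag into *rides*. Throughout a ride the process follows a time shift of $\alpha_i$. By (a), the expected cost of a ride, given its start, is at most $3w$.

Call a change of ride *bad* if the lag does not increase. Suppose that the old ride ends at timetable time $a$ in leg $i$. Suppose that the new one starts $u\ge1$ steps later at state $s$, with timetable time $a'$ in leg $j$. If the change is bad, then $a'\ge a+u$, and we have three cases.

- If $j<i$, then $a'\le d_j\le t_i\le a$, which is impossible.
- If $j=i$, the lags differ, so $a'\ge a+u+p$. Then $G(s)\ge\phi_i(a')\ge\psi_i(a+u)$.
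- If $j>i$, then $G(s)\ge\phi_j(a')\ge\psi_i(a+u)$.

In both possible cases $(s,a+u)\in B_i$, and the process only fell back between the two active steps. By (c), any active step is followed by a bad change with probability at most $2\theta$. The expected number of bad changes is thus at most $2\theta H\le1$.

A bad change lowers the lag by at most $L$. Every other change raises it by at least $p$. The net increase is at most $L$ plus the remaining length of the episode, whose mean is $H$. The expected number of rides is therefore at most $2+(2L+H)/p$, and the expected cost is at most

$$6w\,\big(1+(H+L)/p\big)=\tau.$$

This completes the proof of Theorem 4.1. □

## 5. A Monotone Learning Algorithm

**Theorem 5.1.** *Let $\varepsilon,\tau,\delta\in(0,1)$ and $p\ge1$. Put $\iota=\ln(4/\varepsilon)$ and*

$$K_*=\min\Big\{H\iota,\ \frac{1+H\iota/p}{\tau}\Big\}.$$

*There is a learner using $p$-periodic policies such that, for every MDP and every $\pi_0$, the following holds with probability at least $1-\delta$. Its policies are $\tau$-monotone, and they are $\varepsilon$-optimal after*

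$$N\le\left(\frac{2|S||A|H}{\varepsilon\tau}\right)^{O(K_*)}\ln\frac2\delta$$

*episodes. The constant in the exponent is absolute.*

When $p\ge H\iota$ the exponent is $O(1/\tau)$, so the bound is polynomial for each fixed tolerance.

We use the known-pair bookkeeping of [5, 6]. We also fall back on a default policy according to its advantages, an idea found in [15]. Let $\rho$ be the number $r^K$ of Theorem 4.1 for the parameters $\varepsilon/4$ and $\tau/2$. Put

$$\xi=\frac{\min\{\rho,\varepsilon,\tau\}}{18H},\qquad \zeta=\frac{\xi}{4H^2},\qquad m=\left\lceil\frac{|S|\ln2+\ln(2|S||A|/\delta)}{2\zeta^2}\right\rceil.$$

A state-action pair is *known* once it has been played $m$ times. Its estimate $\hat P$ is formed from those first $m$ plays. By Hoeffding's inequality and a union bound over pairs and subsets of $S$, all estimates are within $\zeta$ in total variation, with probability at least $1-\delta/2$.

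In the estimated MDP, an unknown pair pays nothing and ends the episode. Hats denote quantities in this MDP. The learner keeps a stationary *incumbent* $\sigma$, initially $\pi_0$. Let $\hat u(s,a)$ be the estimated probability of playing an unknown pair when starting with $(s,a)$ and then following $\sigma$. Call $s$ *settled* if $\hat u(s,a)\le\xi$ for all $a$, and let $U$ be the set of other states.

Before each of the first $N$ episodes, the learner does the following.

1. While some settled $s$ has an action with $\hat A_\sigma(s,a)>4\xi$, make $\sigma$ play $a$ at $s$, and recompute the estimated values and $U$.
2. At settled states put $c(s,a)=4\xi-\hat A_\sigma(s,a)\ge0$. Solve the contraction equation
$$G=1\ \text{ on }U,\qquad G(s)=\max\Big\{0,\ \max_a\big[\gamma\hat PG(s,a)-c(s,a)\big]\Big\}\ \text{ elsewhere.}$$
3. Let falling back mean following $\sigma$. At settled states with $G>0$, let advancing mean playing a maximizing action, at cost $c(s,a)$. At other states, let advancing be the same as falling back. Then (4.1) holds for the estimated transitions.
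4. Draw $s_0$ uniformly from $S$. If $G(s_0)\ge\varepsilon/4$, build the schedule of Theorem 4.1 with tolerance $\tau/2$. Otherwise take the zero schedule.
5. Deploy this schedule, replacing its action at each step by a uniform one with probability $\zeta$.

After $N$ episodes the learner deploys $\sigma$ forever. Step 1 terminates because each switch raises one estimated value by more than $4\xi$ and lowers none.

In the next two subsections we assume that the estimates in use are accurate.

### 5.1. Does any value fall?

The error $e=|Q_\sigma-\hat Q_\sigma|$ is at most $1$ on unknown pairs. On known pairs it is at most $\zeta$ plus $\gamma$ times its estimated expectation at the next pair. Iterating gives $e\le\hat u+H\zeta$. Hence $|A_\sigma-\hat A_\sigma|\le4\xi$ at settled states.

Every switch in step 1 therefore has positive true advantage. By (2.1), $J_\sigma$ never decreases at any state. After step 1, settled states satisfy

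$$-c(s,a)\le A_\sigma(s,a)\le8\xi-c(s,a).\tag{5.1}$$

The schedule does not depend on transitions out of $U$. So Theorem 4.1 applies to the process that has estimated transitions at settled states and true transitions on $U$. Its expected remaining cost lies in $[0,\tau/2]$ at every point. Passing to the true transitions adds at most $\zeta$ per step, hence at most $H\zeta$ in all. The uniform actions change any value by at most another $H\zeta$. By (2.1) and (5.1),

$$-\tau/2-2H\zeta\ \le\ J_{\pi_k}(s,t)-J_\sigma(s)\ \le\ 8H\xi+H\zeta.$$

This interval contains $0$ and has length at most $\tau/2+9H\xi\le\tau$. Since incumbent values never decrease, the policies are $\tau$-monotone.

### 5.2. How many episodes are needed?

Let $\Gamma=J^*-J_\sigma\in[0,1]$. At a settled state $s$ with optimal action $a$,

$$\Gamma(s)=A_\sigma(s,a)+\gamma P\Gamma(s,a)\le9\xi-c(s,a)+\gamma\hat P\Gamma(s,a).$$

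Also $G(s)\ge\gamma\hat PG(s,a)-c(s,a)$, and $G\ge\Gamma$ on $U$. Taking the maximum of $\Gamma-G$ gives $G\ge\Gamma-9H\xi$.

Suppose that $\sigma$ is not $\varepsilon$-optimal. Then $E_\mu G\ge\varepsilon/2$, so $\mu\{G\ge\varepsilon/4\}\ge\varepsilon/4$. The next episode plays an unknown pair if the following events occur in succession.

- The episode starts at $s_0$, and $G(s_0)\ge\varepsilon/4$. This has probability at least $\varepsilon/(4|S|)$.
- It reaches $U$. Allowing for estimation error and uniform actions, this has conditional probability at least $\rho-2H\zeta\ge\rho/2$.
- At its first state $s\in U$, it plays an action with $\hat u(s,a)>\xi$. This has conditional probability at least $\zeta/|A|$.
- That pair is unknown, or an unknown pair is played before the next settled state.

To bound the last probability, consider following $\sigma$ after $(s,a)$ in the estimated MDP. Trajectories that first enter a settled state contribute at most $\gamma\xi$ to $\hat u(s,a)$. The remaining contribution is at least $\xi/H$. The schedule follows $\sigma$ on $U$, so the true conditional probability is at least $\xi/H-2H\zeta=\xi/(2H)$.

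Thus, until the incumbent is $\varepsilon$-optimal, each episode plays an unknown pair with probability at least

$$\lambda=\frac{\varepsilon\rho\zeta\xi}{16|S||A|H}.$$

At most $|S||A|m$ episodes can play an unknown pair. Take

$$N=\big\lceil8\,\big(|S||A|m+\ln(2/\delta)\big)/\lambda\big\rceil.$$

A binomial variable with parameters $N$ and $\lambda$ is at most $|S||A|m$ with probability at most $e^{-N\lambda/8}\le\delta/2$. This bounds the probability that the estimates stay accurate and yet no incumbent in the first $N$ episodes is $\varepsilon$-optimal. Once $\varepsilon$-optimal, the incumbent remains so. Finally, $K=O(K_*)$ and $1/r$ is polynomial in $|S|H/(\varepsilon\tau)$, so $N$ has the stated size. This proves Theorem 5.1. □

*Proof (of Theorem 1.1).* For $p\le H$ and $\varepsilon=1/18$ we have $K_*=O(H/(1+\tau p))$, which gives the upper bound. For $\tau\le\tau_0$ the lower bound is Theorem 3.3. For $\tau_0<\tau\le1/2$, apply Theorem 3.2 with tolerance $1/2$, and note that $H/p\ge\tau_0H/(1+\tau p)$. □

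## 6. Discussion

These results show that the restart assumption of [1, 2] cannot be removed by a better update rule. Stationary policies can explore efficiently if nothing is promised [6], and they can improve $\omega$ efficiently given restarts [2]. Without restarts, no parameterization, exploration bonus or model lets them do both. Policies with a long enough clock can. Moreover, protecting one measure $\omega$ already forces the same exponent, up to a logarithm, as protecting every state.

Three questions remain.

1. Is the logarithmic factor in Theorem 1.1 necessary?
2. With an unrestricted clock, our polynomial has degree $O(1/\tau)$. Can its degree be made independent of $\tau$?
3. Our learner estimates a tabular model. Can a timetable be built from a black-box policy optimizer such as the one in [1]?
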